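\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\onevec}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\proj}{Proj}

\title{A Short Convergence Proof for the Decentralized Projected Gradient Method over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Agents in a time-varying network can minimize a sum of functions by alternating local gradient steps with rounds of averaging. Rogozin and Gasnikov showed that the number of gradient steps is governed by the condition number of the sum, even if the summands are not convex. In this paper, we derive their theorem directly from the definitions of strong convexity and smoothness. We add three quadratic bounds and complete one square. The proof needs no coercivity inequality, no contraction property of the gradient step and no inexact oracle. It covers the original step size and projection accuracy, and it also yields the bound on the number of communications.
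\end{abstract}

\section{Introduction}

Optimization over a network without a central node is a classical subject \cite{bertsekas}. Geometric rates over time-varying graphs were obtained in \cite{nedic} by gradient tracking. Another approach is to average many times after each gradient step, see for example \cite{berahas}. Rogozin and Gasnikov \cite{rg} treat this averaging as an inexact projection. Their main result \cite[Theorem 4.3]{rg} says that $O\big(\frac{L_f}{\mu_f}\log\frac{r_0^2}{\eps}\big)$ gradient steps give squared error at most $\eps$, where $L_f/\mu_f$ is the condition number of the sum and $r_0$ is the initial distance to the solution. Their proof starts from the coercivity inequality for a $\mu$-strongly convex $L$-smooth function \cite[Theorem 2.1.12]{nesterov},
\begin{equation}\label{eq:coercivity}
\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\frac{\mu L}{\mu+L}\|x-y\|^2+\frac{1}{\mu+L}\|\nabla h(x)-\nabla h(y)\|^2 .
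\end{equation}
It then controls two error terms by two differently weighted Young inequalities, and obtains a contraction as long as the distance to the solution exceeds a threshold.

The literature offers two other routes. The shortest one known to us combines the triangle inequality with the fact that an exact gradient step is a contraction, as in \cite[Proposition 3]{schmidt} and \cite[Lemma 1]{ren}. These results are stated for other schemes, but their argument adapts. Most of its work lies in the contraction property, which both \cite{schmidt} and \cite{larsson} (the source used in \cite{ren}) deduce, for once differentiable functions, from \eqref{eq:coercivity}. Inequality \eqref{eq:coercivity} in turn rests on the co-coercivity theorem for smooth convex functions. The second route builds an inexact oracle in the sense of \cite{devolder} and invokes a convergence theorem for such oracles. The construction is carried out for strongly convex summands in \cite[Lemma 2.1]{rlgks}. It perturbs the upper and the lower quadratic bound separately, and so again has two error terms.

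In this paper, we give a proof that uses none of these intermediate results. We add three quadratic bounds written with \emph{exact} gradients, and only then account for the inexact projection. As a result there is a single error term, and strong convexity at the minimizer supplies precisely the square that absorbs it. What remains is one linear recursion, valid at every iteration.

The ingredients are not new. For exact gradients, adding these bounds is the textbook three-point analysis of the proximal gradient method \cite[Theorems 10.16 and 10.29]{beck}. Versions with gradient errors are used in \cite[Proposition 1]{schmidt}, in \cite{atchade} and, for convex summands, in \cite{nedic}. Absorbing an error by completing a square is also standard. Our contribution is the observation that, in the order described above, these steps are the whole proof of the theorem of \cite{rg}.

Section \ref{section:problem} sets up the problem, and Section \ref{section:preliminaries} collects the definitions. Section \ref{section:method} states the method and its convergence results. The proofs are in Appendices \ref{ap:outer} and \ref{ap:total}.

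\section{Projected Gradient with Inexact Averaging}\label{section:problem}

Each of $n$ agents knows one summand of the objective
\begin{equation*}
f(x)=\sum_{i=1}^n f_i(x)\longrightarrow\min_{x\in\RR^d}
\end{equation*}
and stores a vector $x_i\in\RR^d$. For $X=[x_1,\ldots,x_n]\in\RR^{d\times n}$, put
\begin{equation*}
F(X)=\sum_{i=1}^n f_i(x_i),\qquad \nabla F(X)=[\nabla f_1(x_1),\ldots,\nabla f_n(x_n)].
\end{equation*}
Vectors carry the Euclidean inner product and matrices the Frobenius one. Minimizing $f$ is the same as minimizing $F$ on the subspace $K=\{X: x_1=\ldots=x_n\}$. The orthogonal projection onto $K$ replaces every column by the mean of the columns:
\begin{equation*}
\proj_K(X)=XP,\qquad P=\tfrac1n\onevec\onevec^\top .
\end{equation*}
In the projected gradient step $X\mapsto\proj_K(X-\gamma\nabla F(X))$, only the projection requires communication. The method of \cite{rg} computes it approximately.

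\section{Preliminaries}\label{section:preliminaries}

\subsection{Strong Convexity and Smoothness}

\begin{defn}
A differentiable function $h$ on a Euclidean space is \textbf{$\mu$-strongly convex}, where $\mu>0$, if for all $x,y$
\begin{equation*}
h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge\frac{\mu}{2}\|y-x\|^2 .
\end{equation*}
It is \textbf{$L$-smooth} if $\nabla h$ is $L$-Lipschitz.
\end{defn}

The left-hand side equals $\int_0^1\langle\nabla h(x+s(y-x))-\nabla h(x),y-x\rangle\,ds$. For an $L$-smooth function it is therefore at most $\frac L2\|y-x\|^2$.

\subsection{Mixing Matrices}

At time $t=0,1,\ldots$ the network has edge set $E_t$ and mixing matrix $W(t)\in\RR^{n\times n}$. As in \cite{nedic,rg}, mixing is required only over windows of $B$ consecutive steps.

\begin{assum}\label{assum:mixing}
The mixing matrices satisfy three conditions.
\begin{enumerate}
\item $W_{ij}(t)=0$ whenever $i\ne j$ and $(i,j)\notin E_t$.
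\item $W(t)\onevec=\onevec$ and $\onevec^\top W(t)=\onevec^\top$.
\item For some integer $B\ge1$ and some $\delta\in(0,1)$, the products $W_B(t)=W(t)W(t-1)\cdots W(t-B+1)$ obey $\sigma_{\max}(W_B(t)-P)\le\delta$ for all $t\ge B-1$.
\end{enumerate}
\end{assum}

\section{Decentralized Projected Gradient Method}\label{section:method}

\subsection{Computing the Inexact Projection}

In one communication step, agent $i$ replaces its vector $z_i$ by $\sum_j W_{ij}(t)z_j$. Since the agents correspond to columns, this is multiplication by $W(t)^\top$ on the right. (The transpose is not displayed in \cite[Algorithm 1]{rg}. It matches the order of the factors in $W_B(t)$ and is immaterial for symmetric matrices.)

\begin{algorithm}[H]
\caption{Consensus}\label{alg:consensus}
\begin{algorithmic}[1]
\REQUIRE Matrix $Z$, current time $t_0$, number of steps $T$.
\FOR{$t=t_0,\ldots,t_0+T-1$}
\STATE $Z\leftarrow ZW(t)^\top$
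\ENDFOR
\end{algorithmic}
\end{algorithm}

The next fact is standard \cite{nedic}. We repeat its proof in Appendix \ref{ap:total}.

\begin{prop}\label{prop:consensus}
Under Assumption \ref{assum:mixing}, $mB$ steps of Algorithm \ref{alg:consensus} turn a matrix $Y$ into a matrix $Z$ with
\begin{equation*}
\proj_K(Z)=\proj_K(Y),\qquad \|Z-\proj_K(Y)\|\le\delta^m\|Y-\proj_K(Y)\| .
\end{equation*}
\end{prop}

\subsection{Assumptions on the Objective}

\begin{assum}\label{assum:function}
The sum $f$ is $\mu_f$-strongly convex and $L_f$-smooth. Each $f_i$ is $L_{\max}$-smooth and may be nonconvex.
\end{assum}

Smoothness of the summands is not listed in \cite[Assumption 4.2]{rg}, but $L_{\max}$ enters both the statements and the proofs there, with this meaning.

Let $x^*$ be the minimizer of $f$, and write
\begin{equation*}
X^*=[x^*,\ldots,x^*],\qquad \mu=\mu_f/n,\qquad L=L_f/n .
\end{equation*}
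For $X=[x,\ldots,x]$ and $Y=[y,\ldots,y]$ we have $F(X)=f(x)$, $\langle\nabla F(X),Y\rangle=\langle\nabla f(x),y\rangle$ and $\|Y-X\|^2=n\|y-x\|^2$. Hence $\nabla F(X^*)\in K^\perp$ and
\begin{equation}\label{eq:bounds}
\frac{\mu}{2}\|Y-X\|^2\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\frac{L}{2}\|Y-X\|^2\qquad\text{for all }X,Y\in K.
\end{equation}
In particular, $\mu\le L$. Since $F$ is $L_{\max}$-smooth on $\RR^{d\times n}$, also $\mu\le L_{\max}$.

\subsection{Convergence of the Outer Loop}

\begin{algorithm}[H]
\caption{Decentralized Projected GD \cite{rg}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Starting point $X_0\in K$, step size $\gamma$, accuracy $\eps_1$, number of iterations $N$.
\FOR{$k=0,\ldots,N-1$}
\STATE $Y_{k+1}=X_k-\gamma\nabla F(X_k)$
\STATE Find $X_{k+1}$ with $\|X_{k+1}-\proj_K(Y_{k+1})\|^2\le\eps_1$ and $X_{k+1}-\proj_K(Y_{k+1})\in K^\perp$
\ENDFOR
\end{algorithmic}
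\end{algorithm}

Put $r_0=\|X_0-X^*\|$. The last assertion of the following theorem is \cite[Theorem 4.3]{rg}, with the step size chosen in its proof.

\begin{thm}\label{th:outer}
Let Assumption \ref{assum:function} hold, and let $\eps>0$, $\eps_1=\frac{\mu_f^2}{13n^2L_{\max}^2}\eps$ and $0<\gamma\le n/L_f$. Then every iterate of Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\|X_k-X^*\|^2\le\Big(1-\frac{\gamma\mu_f}{n}\Big)^k r_0^2+\frac{2\eps}{13}.
\end{equation}
In particular, for $\gamma=\frac{n}{\mu_f+L_f}$ we have $\|X_N-X^*\|^2\le\eps$ as soon as $N\ge\big(1+\frac{L_f}{\mu_f}\big)\log\frac{2r_0^2}{\eps}$, that is, after $O\big(\frac{L_f}{\mu_f}\log\frac{r_0^2}{\eps}\big)$ iterations.
\end{thm}

Appendix \ref{ap:outer} contains the complete proof.

\subsection{Overall Complexity}

Estimate \eqref{eq:main} also keeps the iterates bounded, so the same number of consensus steps serves at every iteration. As in \cite{rg}, this gives the communication complexity \cite[Theorem 4.4]{rg}.

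\begin{thm}\label{th:total}
Let Assumptions \ref{assum:mixing} and \ref{assum:function} hold and let $0<\eps\le r_0^2$ (otherwise $X_0$ is already accurate enough). Take $\gamma=\frac{n}{\mu_f+L_f}$, take $\eps_1$ as in Theorem \ref{th:outer}, and set
\begin{equation*}
G=\|\nabla F(X^*)\|+L_{\max}r_0,\qquad
m=\left\lceil\frac{\log(1+2\gamma G/\sqrt{\eps_1})}{\log(1/\delta)}\right\rceil,\qquad
N=\left\lceil\Big(1+\frac{L_f}{\mu_f}\Big)\log\frac{2r_0^2}{\eps}\right\rceil .
\end{equation*}
Then $mB$ steps of Algorithm \ref{alg:consensus} suffice for each projection in Algorithm \ref{alg:main}. Hence $\|X_N-X^*\|^2\le\eps$ after $NmB$ communication steps. As $\eps\to0$, this number is
\begin{equation}\label{eq:total}
O\left(\frac{L_f}{\mu_f}\,\frac{B}{\log(1/\delta)}\,\log\left(\frac{G\,n^2L_{\max}^2}{\eps\mu_f^2}\right)\log\left(\frac{r_0^2}{\eps}\right)\right)
\end{equation}
with an absolute implied constant.
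\end{thm}

The proof is in Appendix \ref{ap:total}. Expression \eqref{eq:total} is the one given in \cite{rg}. It has to be read for small $\eps$, because multiplying all $f_i$ by a constant leaves the iterates unchanged but rescales $Gn^2L_{\max}^2/(\eps\mu_f^2)$. The explicit count $NmB$ has no such restriction.

\begin{rem}
The proof of Theorem \ref{th:outer} works with any constant $c>2$ in place of $13$, after adjusting the constant under the logarithm. No constant $c<1$ is admissible. To see this, take $n=2$, $d=1$, $a>0$ and
\begin{equation*}
f_1(x)=\tfrac12(1+a)x^2,\qquad f_2(x)=\tfrac12(1-a)x^2 .
\end{equation*}
Then $\mu=L=1$, $L_{\max}=1+a$ and $\eps_1=\eps/(c(1+a)^2)$. Let every projection err by $[s,-s]$, where $2s^2=\eps_1$. For $k\ge1$ the mean of the two entries of $X_k$ obeys $\bar x_{k+1}=(1-\gamma)\bar x_k-\gamma as$, so it tends to $-as$. Therefore
\begin{equation*}
\|X_k-X^*\|^2\longrightarrow(1+a^2)\,\eps_1=\frac{1+a^2}{c(1+a)^2}\,\eps,
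\end{equation*}
which exceeds $\eps$ if $c<1$ and $a$ is large.
\end{rem}

\section{Conclusions and Future Work}

The convergence theorem of \cite{rg} follows from three instances of \eqref{eq:bounds} and one completed square. The inexact projection enters the recursion through a single gradient difference, which explains why the summands need not be convex.

The argument covers step sizes up to $n/L_f$ and does not address momentum. An accelerated method with a consensus subroutine is analyzed in \cite{rlgks} through an inexact oracle. It would be interesting to know whether that analysis can be shortened in the same way.

\appendix

\section{Proof of Theorem \ref{th:outer}}\label{ap:outer}

\begin{proof}
Let $\Pi_k=\proj_K(X_k)$ and $r_k=\|\Pi_k-X^*\|$. By the definition of Algorithm \ref{alg:main},
\begin{equation*}
\Pi_{k+1}=\Pi_k-\gamma\proj_K(\nabla F(X_k)),\qquad \|X_k-\Pi_k\|^2\le\eps_1 .
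\end{equation*}
Fix $k$ and put $U=\Pi_k-X^*$ and $V=\Pi_{k+1}-X^*$. Since $\nabla F(X^*)\in K^\perp$ and $L\le1/\gamma$, the bounds \eqref{eq:bounds} give
\begin{align*}
\tfrac{\mu}{2}r_k^2&\le F(X^*)-F(\Pi_k)+\langle\nabla F(\Pi_k),U\rangle,\\
\tfrac{\mu}{2}r_{k+1}^2&\le F(\Pi_{k+1})-F(X^*),\\
0&\le F(\Pi_k)-F(\Pi_{k+1})+\langle\nabla F(\Pi_k),V-U\rangle+\tfrac{1}{2\gamma}\|U-V\|^2 .
\end{align*}
When we add them, the function values cancel. Write $\nabla F(\Pi_k)=\nabla F(X_k)+D$, so that $\|D\|^2\le L_{\max}^2\eps_1=\mu^2\eps/13$. As $V\in K$, we have $\langle\nabla F(X_k),V\rangle=\frac1\gamma\langle U-V,V\rangle$. The sum therefore reads
\begin{align*}
\frac{\mu}{2}\big(r_k^2+r_{k+1}^2\big)
&\le\frac{2\langle U-V,V\rangle+\|U-V\|^2}{2\gamma}+\langle D,V\rangle\\
&\le\frac{r_k^2-r_{k+1}^2}{2\gamma}+\frac{\mu}{2}\Big(\frac{\eps}{13}+r_{k+1}^2\Big).
\end{align*}
Here the two numerators are equal, and the bound on $\langle D,V\rangle$ comes from $\|D-\mu V\|^2\ge0$. Cancelling $\frac\mu2r_{k+1}^2$ leaves
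\begin{equation*}
r_{k+1}^2\le(1-\gamma\mu)\,r_k^2+\gamma\mu\,\frac{\eps}{13}.
\end{equation*}
Since $0<\gamma\mu\le1$, induction gives $r_k^2\le(1-\gamma\mu)^kr_0^2+\eps/13$. Now \eqref{eq:main} follows from $\|X_k-X^*\|^2=r_k^2+\|X_k-\Pi_k\|^2$ and $\eps_1\le\eps/13$.

For $\gamma=n/(\mu_f+L_f)$ we have $1/(\gamma\mu)=1+L_f/\mu_f$. For the stated $N$, the right-hand side of \eqref{eq:main} is thus at most $e^{-\gamma\mu N}r_0^2+2\eps/13\le\eps/2+2\eps/13<\eps$.
\end{proof}

\section{Proof of Theorem \ref{th:total}}\label{ap:total}

\begin{proof}[Proof of Proposition \ref{prop:consensus}]
A block of $B$ steps maps $Y$ to $YA$, where $A=W_B(t)^\top$ for some $t\ge B-1$. From $AP=PA=P=P^2$ we get
\begin{equation*}
(YA)P=YP,\qquad YA-YP=(Y-YP)(A-P).
\end{equation*}
So each block preserves the projection and multiplies the distance to it by at most $\sigma_{\max}(A-P)\le\delta$.
\end{proof}

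\begin{proof}[Proof of Theorem \ref{th:total}]
Suppose that the first $k\ge0$ projections meet the requirements of Algorithm \ref{alg:main}. Then \eqref{eq:main} holds for $X_k$, and $\eps\le r_0^2$ gives $\|X_k-X^*\|\le2r_0$. Hence $\|\nabla F(X_k)\|\le2G$. Since $\Pi_k\in K$,
\begin{equation*}
\|Y_{k+1}-\proj_K(Y_{k+1})\|\le\|Y_{k+1}-\Pi_k\|\le\sqrt{\eps_1}+2\gamma G\le\delta^{-m}\sqrt{\eps_1}.
\end{equation*}
By Proposition \ref{prop:consensus}, the next projection meets both requirements after $mB$ steps. By induction all of them do, and Theorem \ref{th:outer} gives $\|X_N-X^*\|^2\le\eps$.

Finally, for all small $\eps$ the ceilings at most double $m$ and $N$, and
\begin{equation*}
1+\frac{2\gamma G}{\sqrt{\eps_1}}\le\frac{G}{13\eps_1}=\frac{G\,n^2L_{\max}^2}{\eps\mu_f^2}.
\end{equation*}
This gives \eqref{eq:total}.
\end{proof}

\end{document}
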